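# Approximating the Mode of a Kernel Density Estimate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How high a point of the Gaussian kernel density estimate (KDE) of $n$ points can be found in time $n^C$? The known approximation schemes for the mode take quasi-polynomial time. We fix a polynomial budget instead, and ask how much density must be given up.

Assuming Gap-ETH, the loss must be a power of $n$. Every ratio $n^\delta$ is achievable in polynomial time, but it requires time $n^{\Omega(\log\log(1/\delta))}$. Hence no polynomial-time algorithm has a constant ratio, or even a ratio $n^{o(1)}$. The lower bound extends to the Laplace, logistic and sigmoid kernels.

The double logarithm is the right answer whenever the height of the peak is stable under a change of bandwidth. If halving the variance of the kernel raises the normalized peak by a factor $\kappa$, we find a $\kappa n^\delta$-approximate mode in time $n^{O(\log\log(1/\delta))}$, and the lower bound holds already for $\kappa\le2$. The algorithm maximizes a Gaussian average of the log-density by solving random polynomial systems whose degree is independent of the dimension.

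## 1 Introduction

The Gaussian KDE of a set $P\subset\mathbb R^d$ of $n$ points is
$$\overline{\mathcal G}_P(x)=\frac1n\sum_{p\in P}e^{-\|x-p\|^2},$$
and a *mode* is a point $x^*$ that maximizes it. Lee, Li, Musco, Phillips and Tai [11] showed that the mode can be approximated arbitrarily well in quasi-polynomial time. At the other extreme, any input point has at least $1/n$ of the optimal density. This paper studies the range between these two guarantees.

**Problem Definition.** A point $x'$ is an *$R$-approximate mode* if $\overline{\mathcal G}_P(x')\ge\overline{\mathcal G}_P(x^*)/R$. We ask how the exponent of the running time depends on $\delta$ when $R=n^\delta$.

One parameter of the input will matter. The *peak ratio* is
$$\kappa=\frac{\max_x\,2^{d/2}\cdot\frac1n\sum_{p\in P}e^{-2\|x-p\|^2}}{\overline{\mathcal G}_P(x^*)}.$$
It is the factor by which the peak of the KDE, normalized as a probability density, grows when the variance of the kernel is halved. It is bounded, for instance, when both estimates are uniformly close to one population density, relative to that density's peak. We have
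$$\max\{1,\;2^{d/2}\,\overline{\mathcal G}_P(x^*)\}\le\kappa\le2^{d/2}.\tag{1}$$
The lower bounds hold because the wider estimate is a convolution of the narrower one, and by Jensen's inequality. The upper bound holds term by term.

Logarithms are natural unless a base is shown. Algorithms are randomized and succeed with probability at least $2/3$. They run on a real RAM that can evaluate $\exp$ and $\log$ and draw uniform and Gaussian variables. Our reduction uses only bit operations, so the lower bound holds for Turing machines and for this RAM, given the hypothesis in the corresponding model.

**Known Results.** Lee et al. [11] obtain relative error $\varepsilon$ by truncating the Taylor series of the kernel and solving polynomial systems. Each system costs $(\log\frac d{\varepsilon\rho})^{O(d)}$, where $\rho\le\overline{\mathcal G}_P(x^*)$. By (1), their degree is $\Omega(d)$ when $\kappa$ is bounded. With a random projection they reach time $O(nd)+(\log n)^{O(\log^3n)}$ for constant $\varepsilon$.

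Shenmaier's candidate centers [18] give time $d\,n^{O(\log n)}$, as does the approximate Carathéodory theorem; see [14]. The latter argument, applied to averages of $\lceil1/\delta\rceil$ input points, gives ratio $n^\delta$ in time $d\,n^{O(1/\delta)}$. When $d=O(\log n)$, a grid search takes time $n^{O(\log(1/\delta))}$.

Luo, Musco and Widdershoven [14] extended the projection to other kernels and proved NP-hardness for the box kernel. They asked for a lower bound for the Gaussian, logistic or sigmoid kernel. We know of no published one, and Theorem 1 answers their question.

**Related Work.** Our lower bound assumes the Gap Exponential Time Hypothesis (Gap-ETH) [5, 15], in its randomized form [4]. Packing many Boolean variables into one variable with a large domain is a standard device [19, 13]. Kashyap and Krishnapur [10] used the faint oscillations that survive Gaussian smoothing to build mixtures with many modes.

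Our algorithm inherits from [11] the use of Renegar's solver. Cancelling noise with a diffusion generator is the idea behind zero-variance Monte Carlo estimators [1]. Integrating a Jacobian over a contact set is the Alexandrov–Bakelman–Pucci method [3]. The smoothed log-density that we maximize is the objective of Gaussian variational inference with fixed covariance; see for example [8]. A running time of $n^{O(\log\log\log n)}$, which we reach at one end of our range, also occurs for approximate Nash equilibria in many-player games [2].

**Our Approach and Result.** For the lower bound (Section 5), we store $b$ Boolean variables in each coordinate, using $b$ different frequencies. The kernel damps these frequencies by a factor that is doubly exponential in $b$ but independent of $d$. Summed over the $d$ coordinates, the damped signal still dominates the noise. We threshold this sum and sample $2^{O(d)}$ points from the resulting region. The KDE of the sample encodes $bd$ variables and has an exponential gap.

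**Theorem 1 (Lower bound).** *Assume Gap-ETH. There is a constant $c>0$ such that:*

1. *For every sufficiently small constant $\delta>0$, no algorithm finds an $n^\delta$-approximate mode in time $d^{O(1)}n^{c\log\log(1/\delta)}$. In particular, no polynomial-time algorithm has ratio $n^{o(1)}$.*
2. *No algorithm finds an $\exp((\log n)^{0.99})$-approximate mode in time $d^{O(1)}n^{c\log\log\log n}$.*

*Both statements hold under the promise $\kappa\le2$. Without the promise, they also hold for the kernel $e^{-\|x-p\|^\alpha}$ for each fixed $\alpha>0$, and for the logistic and sigmoid kernels, with $c$ depending on the kernel.*

For the algorithm, we replace the KDE by a Gaussian average of the logarithm of the narrower estimate. This loses at most a factor $\kappa$ (Section 3). We then approximate the average by a random polynomial of degree $O(\log\frac1\delta)$ (Section 2). The approximation is guaranteed only at most points, so maximizing the polynomial does not suffice. Instead we solve a randomly perturbed version of its critical point equations. A volume argument shows that, often enough, one of the roots is nearly optimal for the true function.

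**Theorem 2 (Matching algorithm).** *Given $P$ and $1/\log n\le\delta\le1/10$, we can find a $\kappa n^\delta$-approximate mode in time $O(d)+n^{O(\log\log(1/\delta))}$. The algorithm does not need to know $\kappa$.*

Thus, under Gap-ETH, the best ratio in time $n^C$ on inputs with $\kappa\le2$ is $n^{\delta}$ with $\delta=\exp(-\exp(\Theta(C)))$, for large $C$. On the same inputs, a sufficiently large constant ratio takes time $n^{\Theta(\log\log\log n)}$.

Theorem 2 has content only when $d=O(\log n)$, since otherwise $\kappa>n$. To cover every input, we add a short analysis of a sampled version of mean shift.

**Theorem 3 (Arbitrary peak ratio).** *Given $P$ and $0<\delta\le1/2$, we can find an $n^\delta$-approximate mode in time $d\,n^{O(\log(1/\delta))}$.*

Theorems 1 and 3 determine the polynomial-time threshold on all inputs. They do not determine the exponent when $\kappa$ is large. There it lies between $\log\log\frac1\delta$ and $\log\frac1\delta$, and we leave this gap open.

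## 2 Maximizing a smoothed function via random polynomial systems

Let $W$ denote a standard Gaussian vector in $\mathbb R^d$, and write $H_s\ell(x)=\mathbb E\,\ell(x+\sqrt s\,W)$. Let $\mathcal B$ be the ball of radius $7\sqrt d$ about the origin. Its volume is at most $(98\pi e)^{d/2}\le30^d$.

In this section $\ell$ is any continuously differentiable function that we can evaluate, and $\Phi=H_1\ell$. We assume that
$$\|\nabla\ell(y)\|\le6\sqrt d+\|y\|\ \text{ for all }y,\qquad\Phi\text{ has a maximizer }x^\circ\text{ with }\|x^\circ\|\le3\sqrt d.\tag{2}$$
Running times count an evaluation of $\ell$ as one step.

We use the following result of Renegar, applied to the sum of the squares of the equations.

**Lemma 4 ([17]).** *Consider $d$ polynomial equations of degree at most $D\ge2$ in $d$ variables, and let $0<\zeta<r$. In $D^{O(d)}\log(3+r/\zeta)$ arithmetic operations one can list $D^{O(d)}$ points such that every connected component of the set of real solutions of norm at most $r$ is within distance $\zeta$ of a listed point.*

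We now define the polynomials. Put $\tau=1/16$ and $g=H_{1-\tau}\ell$, so that $\Phi=H_\tau g$. For $x\in\mathbb R^d$ let
$$N_x=-\tau\Delta_y+(y-x)\cdot\nabla_y,$$
an operator on functions of $y$. Define
$$R_D(k)=\prod_{j=1}^D\Big(1-\frac kj\Big),\qquad Q_y(x)=\big(R_D(N_x)g\big)(y).$$
Since $N_x$ is affine in $x$, for fixed $y$ the function $Q_y$ is a polynomial of degree at most $D$. When $y$ is a noisy copy of $x$, the operator $R_D(N_x)$ keeps the mean of $g(y)$ and deletes its Hermite components of degrees $1,\dots,D$.

We measure the error at a point by the seminorm
$$[q]_x^2=\|\nabla q(x)\|^2+\|\nabla^2q(x)\|_F^2.$$

**Lemma 5.** *Let $D\ge5$, fix $x$, and let $Y=x+\sqrt\tau\,W$. Then*
$$\mathbb E\,[Q_Y-\Phi]_x^2\le2^{-D}\,\mathbb E\|\nabla\ell(x+W)\|^2.$$

**Lemma 6.** *Given $y\in\mathcal B$, in time $(dD)^{O(D)}$ we can compute a random polynomial $\tilde Q_y$ of degree at most $D$ such that $\mathbb E\,[\tilde Q_y-Q_y]_x^2\le2^{-D}$ whenever $\|x-y\|\le\sqrt d$.*

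Both proofs are in Appendix A. Next we exhibit a family of nearly optimal points that is large when weighted by a Jacobian. Fix $0<\eta\le1$ and define
$$\Theta(x)=x-\nabla\Phi(x)/\eta,\qquad J(x)=I-\nabla^2\Phi(x)/\eta.$$

**Lemma 7.** *There is a compact set $E$ with $\int_E|\det J(x)|\,dx\ge1$ such that every $x\in E$ satisfies*
$$\|x\|\le5\sqrt d,\qquad\|\Theta(x)\|\le\sqrt d,\qquad\Phi(x)\ge\max\Phi-8\eta d.$$

*Proof.* For each $z\in[0,1]^d$ the function $\Phi(x)-\frac\eta2\|x-z\|^2$ attains its maximum. Let $E$ consist of all these maximizers, over all $z$. Comparing a maximizer $x$ with $x^\circ$ gives
$$\big(\Phi(x^\circ)-\Phi(x)\big)+\tfrac\eta2\|x-z\|^2\le\tfrac\eta2\|x^\circ-z\|^2\le8\eta d.$$
Both terms on the left are nonnegative. This proves the bound on $\Phi(x)$, and also $\|x-z\|\le4\sqrt d$, so $\|x\|\le5\sqrt d$. The set of pairs $(x,z)$ is closed and bounded, so $E$ is compact.

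The first-order condition at $x$ reads $\Theta(x)=z$. Hence $\Theta(E)=[0,1]^d$. The Jacobian matrix of $\Theta$ is $J$, and the area formula [6] gives the integral bound. ∎

### 2.1 Algorithm for Sampling Nearly Optimal Roots

Set $D=\lceil2\log_2(1/\eta)\rceil+12$.

**Algorithm 1: Solving One Random System**

**input**: a function $\ell$ satisfying (2), a parameter $\eta$

1. Draw $y$ and $z$ uniformly from $\mathcal B$, and $s$ uniformly from $[0,1]$, all independently.
2. Compute $\tilde Q_y$ by Lemma 6, and let $T(x)=(1+s)x-\nabla\tilde Q_y(x)/\eta$.
3. **return** the list given by Lemma 4 for the system $T(x)=z$, with $r=7\sqrt d$ and $\zeta=\eta$.

**Theorem 8.** *Assume (2). In time $D^{O(d)}(dD)^{O(D)}$, repeated calls to Algorithm 1 produce a list that, with probability at least $2/3$, contains a point $x'$ with $\Phi(x')\ge\max\Phi-21\eta d$.*

*Proof.* We show that in one call, with probability $D^{-O(d)}$, the system has a nonsingular root in $E$. Call $x\in E$ *good* if
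$$\|x-y\|\le\sqrt d\qquad\text{and}\qquad[\tilde Q_y-\Phi]_x^2\le\eta^2d.$$
This event does not depend on $s$ or $z$.

*Each point is good reasonably often.* Fix $x\in E$, and suppose first that $y$ is drawn as $Y=x+\sqrt\tau\,W$. The first condition fails with probability at most $1/16$, by Markov's inequality. By (2), $\mathbb E\|\nabla\ell(x+W)\|^2\le144d$. Lemmas 5 and 6 then give
$$\mathbb E\Big([\tilde Q_Y-\Phi]_x^2\cdot\mathbf 1_{\|x-Y\|\le\sqrt d}\Big)\le2(144d+1)2^{-D}\le\eta^2d/8.$$
So $x$ is good with probability at least $1/2$. The density of $Y$ is at most $(8/\pi)^{d/2}\le2^d$, and goodness forces $Y\in\mathcal B$. For the uniform $y$ of the algorithm we therefore have
$$\Pr[x\text{ is good}]\ge\tfrac12\,60^{-d}.\tag{3}$$

*At a good point the Jacobian is not much smaller than that of $\Theta$.* The Jacobian matrix of $T$ is $T'(x)=\tilde J+sI$, where $\tilde J$ is symmetric and $\|\tilde J-J(x)\|_F\le\sqrt d$. Let $\tilde\lambda_i$ and $\lambda_i$ be the sorted eigenvalues of $\tilde J$ and $J(x)$. The Hoffman–Wielandt and Cauchy–Schwarz inequalities give $\sum_i|\tilde\lambda_i-\lambda_i|\le d$.

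For every real $\lambda$,
$$\int_0^1\log|\lambda+s|\,ds\ge\log(1+|\lambda|)-3.$$
Indeed, the integral is always at least $-1-\log2$, which settles the case $|\lambda|\le2$. For $|\lambda|>2$ we have $|\lambda+s|\ge(1+|\lambda|)/3$.

Since $\lambda\mapsto\log(1+|\lambda|)$ is 1-Lipschitz, Jensen's inequality yields
$$\mathbb E_s|\det T'(x)|\ge e^{-3d}\prod_i(1+|\tilde\lambda_i|)\ge e^{-4d}|\det J(x)|.\tag{4}$$

*The good points have a large image.* Let $E'$ be the set of good points at which $T'$ is nonsingular. For $x\in E'$,
$$\|T(x)\|\le\|\Theta(x)\|+\sqrt d+\|x\|\le7\sqrt d,$$
so $T(E')\subseteq\mathcal B$. By Bézout's theorem, each point has at most $D^d$ preimages in $E'$. The area formula, (3), (4) and Lemma 7 now give
$$\Pr[z\in T(E')]\ge\frac{\mathbb E\operatorname{vol}T(E')}{30^d}\ge\frac1{(30D)^d}\,\mathbb E\int_{E'}|\det T'(x)|\,dx\ge\frac1{2\,(1800e^4D)^d}.$$

Suppose that $z=T(x)$ with $x\in E'$. Then $x$ is an isolated root, so the list contains a point $x'$ within distance $\eta$ of it. By (2), $\|\nabla\Phi\|\le13\sqrt d$ on the segment between the two points. Hence $\Phi(x')\ge\max\Phi-8\eta d-13\eta\sqrt d$. Repeating the algorithm $D^{O(d)}$ times proves the theorem. ∎

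For comparison, a grid of the same accuracy has $(1/\eta)^{\Theta(d)}$ points, whereas $D=O(1+\log\frac1\eta)$.

## 3 Smoothing the logarithm for KDE mode finding

In this section and in Section 4.1 we multiply all coordinates by 2. Let $\varphi_s$ be the density of $\sqrt s\,W$, and put
$$f_s(x)=\frac1n\sum_{p\in P}\varphi_s(x-p),\qquad M_s=\max_xf_s(x).$$
The KDE is now proportional to $f_2$, and $\kappa=M_1/M_2$. We will apply Theorem 8 to
$$\ell=\log f_1,\qquad\Phi=H_1\ell.$$

Give each $p\in P$ a probability proportional to $\varphi_s(y-p)$. Let $m_s(y)$ and $\Sigma_s(y)$ be the mean and covariance of this distribution. Differentiation gives
$$\nabla\log f_s(y)=\frac{m_s(y)-y}s,\qquad\nabla^2\log f_s(y)=\frac{\Sigma_s(y)}{s^2}-\frac Is.\tag{5}$$

For $1\le s\le2$ let $u_s=\log(M_1/f_s)$. This is nonnegative because $f_s=H_{s-1}f_1$. The next observation is a form of Hamilton's gradient estimate for the heat equation [7].

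**Observation 9.** $\|\nabla u_s\|^2\le2u_s/s$.

*Proof.* By (5), $\nabla^2u_s\preceq I/s$. Hence $0\le u_s(y-s\nabla u_s(y))\le u_s(y)-\frac s2\|\nabla u_s(y)\|^2$. ∎

**Lemma 10.** *We have $\Phi\le\log f_2$ everywhere, and $\max\Phi\ge\log(M_2/\kappa)$.*

*Proof.* The first claim is Jensen's inequality.

For the second, let $\theta(s)=H_{2-s}u_s(x^*)$. The heat equation $\partial_sf_s=\frac12\Delta f_s$ gives $\partial_su_s=\frac12\Delta u_s-\frac12\|\nabla u_s\|^2$. All these functions grow at most quadratically in $y$, so we may differentiate under the expectation. By Observation 9,
$$\theta'(s)=-\tfrac12H_{2-s}\big(\|\nabla u_s\|^2\big)(x^*)\ge-\theta(s)/s.$$
Thus $s\theta(s)$ is nondecreasing, and $\theta(1)\le2\theta(2)=2\log\kappa$. Finally, $\Phi(x^*)=\log M_1-\theta(1)\ge\log(M_2/\kappa)$. ∎

**Lemma 11.** *There is a point $a\in P$ such that (2) holds once the origin is moved to $a$.*

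*Proof.* Since $\Phi\le\log f_2$ tends to $-\infty$ at infinity, it has a maximizer $x^\circ$. Let $Y=x^\circ+W$. By Lemma 10 and (1),
$$\mathbb E\,u_1(Y)=\log M_1-\Phi(x^\circ)\le2\log\kappa\le d.$$
Observation 9 and (5) give $\mathbb E\|m_1(Y)-Y\|^2\le2d$. Since $\nabla^2\Phi(x^\circ)\preceq0$, equation (5) also gives $\mathbb E\operatorname{tr}\Sigma_1(Y)\le d$.

The squared distance from $Y$ to $P$ is at most the weighted average of $\|p-Y\|^2$, which is $\operatorname{tr}\Sigma_1(Y)+\|m_1(Y)-Y\|^2$. So some $a\in P$ satisfies
$$\|a-x^\circ\|\le\sqrt{3d}+\sqrt d\le3\sqrt d.$$

By Observation 9, $\sqrt{2u_1}$ is 1-Lipschitz. Hence, for every $y$,
$$\|\nabla\ell(y)\|\le\sqrt{2u_1(y)}\le\mathbb E\Big(\sqrt{2u_1(Y)}+\|y-Y\|\Big)\le\sqrt{2d}+4\sqrt d+\|y-a\|.\qquad∎$$

## 4 Final Algorithms

### 4.1 Algorithm for a Stable Peak

**Algorithm 2: Mode Finding via the Smoothed Logarithm**

**input**: a point set $P$, a parameter $\delta$

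1. If $d>4\log_2n$, **return** any point of $P$.
2. For each $a\in P$, move the origin to $a$ and apply Theorem 8 with $\ell=\log f_1$ and $\eta=\delta/130$.
3. **return** the listed point with the largest value of $f_2$.

*Proof of Theorem 2.* If $d>4\log_2n$, then (1) and $\overline{\mathcal G}_P(x^*)\ge1/n$ give $\kappa>n$. Any input point is then a valid answer.

Otherwise $21\eta d\le\delta\log n$. Consider the iteration for the point $a$ of Lemma 11. By Theorem 8 and Lemma 10, with probability at least $2/3$ it lists a point $x'$ with
$$\log f_2(x')\ge\Phi(x')\ge\log(M_2/\kappa)-\delta\log n.$$

For the running time, we have $d=O(\log n)$ and $D=O(\log\frac1\delta)=O(\log\log n)$. Thus $(dD)^{O(D)}=n^{O(1)}$ and $D^{O(d)}=n^{O(\log\log(1/\delta))}$. The loop over $a$ and the evaluations of $f_1$ and $f_2$ contribute a factor $O(n^2d)$. ∎

### 4.2 Algorithm for an Arbitrary Peak Ratio

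We return to the original scale. Let $\mu_x$ be the distribution on $P$ with $\mu_x(p)$ proportional to $e^{-\|x-p\|^2}$. Mean shift moves from $x$ to the mean of $\mu_x$. The following variant takes one sample at a time.

**Algorithm 3: Sampled Mean Shift**

**input**: a point set $P$, a parameter $\delta$

1. Let $k=\lceil2/\delta\rceil$. Draw $p_1$ uniformly from $P$ and set $x_1=p_1$.
2. For $i=2,\dots,k$, draw $p_i$ from $\mu_{x_{i-1}}$ and set $x_i=(p_1+\dots+p_i)/i$.
3. **return** $x_k$.

*Proof of Theorem 3.* Let $\mu=\mu_{x^*}$. Its mean is $x^*$, because $x^*$ is a critical point. Its entropy is $\mathbb E_\mu\|p-x^*\|^2+\log(n\overline{\mathcal G}_P(x^*))$, and the second term is nonnegative. So $\mathbb E_\mu\|p-x^*\|^2\le\log n$. For every $x$,
$$0\le\mathrm{KL}(\mu\,\|\,\mu_x)=\|x-x^*\|^2+\log\frac{\overline{\mathcal G}_P(x)}{\overline{\mathcal G}_P(x^*)}\le\|x-x^*\|^2.\tag{6}$$
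In particular, $x_k$ is an $n^\delta$-approximate mode whenever $\|x_k-x^*\|^2\le\delta\log n$.

Compare the algorithm with an ideal process that draws $p_1,\dots,p_k$ independently from $\mu$. In that process $\mathbb E\|x_i-x^*\|^2\le(\log n)/i$, so the event above has probability at least $1/2$. As in the usual redundancy bound for sequential prediction, the chain rule and (6) bound the divergence of the ideal process from the algorithm by
$$\log n+\sum_{i<k}\frac{\log n}i\le(2+\log k)\log n.$$
If the event has probability $q$ under the algorithm, data processing shows that this divergence is at least $\frac12\log\frac1q-\log2$. Hence $q\ge\frac14n^{-4-2\log k}$. We repeat the algorithm $O(n^{4+2\log k})$ times, at cost $O(knd)$ each, and keep the best point. ∎

## 5 Hardness of KDE mode finding

We use Gap-ETH with bounded occurrences. This form follows from [4, Conjecture 2.5] by the linear-size expander reduction of [16].

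**Hypothesis (Gap-ETH).** *There are constants $c_0>0$, $0<\gamma\le1$ and $\Delta\ge1$ with the following property. Consider CNF formulas on $N$ variables, in which each clause has at most three literals, on distinct variables, and each variable occurs in at most $\Delta$ clauses. No randomized algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable formulas from* far *ones, meaning those in which every assignment violates at least $\gamma N$ clauses.*

Fix an even integer $A\ge10\Delta/\gamma$. Let $b\ge1$ be an integer, chosen later, with $A^{2b}\le\log N$. We may assume $N=bd$, by adding fewer than $b$ unused variables after halving $\gamma$ at the outset. Put
$$\Omega=A^b,\qquad\lambda=\frac\gamma{4\Delta\,\Omega\,e^{\Omega^2}}.$$

**Lemma 12.** *From a formula we can construct an explicit real trigonometric polynomial $U$ on $\mathbb R^d$, with $O(N)$ terms and Lipschitz constant at most $\gamma N/(4\lambda\sqrt d)$, such that:*

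- *if the formula is satisfiable, then $H_2U(x_0)\le\gamma N/4$ for some $x_0\in[0,2]^d$;*
- *if the formula is far, then $H_2U(x)\ge\gamma N$ for all $x$.*

*Proof.* Index the variables by pairs $(i,j)$ with $1\le i\le d$ and $0\le j<b$. Given $x$, set the variables independently, making $(i,j)$ true with probability
$$v_{ij}(x)=\sin^2(\pi A^jx_i/2).$$
Let $\Psi(x)$ be the expected number of violated clauses. If the formula is far, then $\Psi\ge\gamma N$ everywhere.

Suppose instead that $(a_{ij})$ is a satisfying assignment, and let $x_0$ have coordinates $\sum_ja_{ij}A^{-j}$. Multiplying the $i$-th coordinate by $A^j$ gives an even integer, plus $a_{ij}$, plus a remainder of at most $1/(A-1)$. The function $\sin^2(\pi t/2)$ has period 2 and is $\frac\pi2$-Lipschitz, so $|v_{ij}(x_0)-a_{ij}|\le2/A$. Each clause is then violated with probability at most $2/A$, and $\Psi(x_0)\le2\Delta N/A\le\gamma N/4$.

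Each clause contributes to $\Psi$ a product of at most three factors $v_{ij}$ or $1-v_{ij}$. This product is a sum of terms $c_\omega e^{\mathrm i\langle\omega,x\rangle}$ with $\sum|c_\omega|\le1$ and $\|\omega\|\le3\pi A^{b-1}\le\Omega$. Obtain $U$ by multiplying each such term by $e^{\|\omega\|^2}$. Since $H_2$ multiplies the term by $e^{-\|\omega\|^2}$, we get $H_2U=\Psi$.

Each coordinate appears in at most $b\Delta$ clauses. Hence $|\partial_iU|\le b\Delta\Omega e^{\Omega^2}=\gamma N/(4\lambda d)$. ∎

We treat all the kernels $e^{-\|x-p\|^\alpha}$ together. Let $h=\sqrt{2d}\,(\alpha/d)^{1/\alpha}$. Let $K$ be the probability density proportional to $e^{-\|z/h\|^\alpha}$, and let $Z$ have density $K$. In the Gaussian case, $h=2$ and $K=\varphi_2$. The following concentration bound is proved in Appendix A.

**Lemma 13.** *We have $K(0)\le e^{d/\alpha}$. There is also a constant $c_1=c_1(\alpha)\in(0,1]$ such that, for every 1-Lipschitz function $\psi$ and every $0<t\le1$,*
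$$\Pr\Big[\,\big|\psi(Z)-\mathbb E\,\psi(\sqrt2\,W)\big|\ge t\sqrt d\,\Big]\le6e^{-c_1t^2d}.$$

Let $\mathcal D$ be the union of the unit lattice cubes that meet the ball of radius $5\sqrt d$ about the origin. Then $\mathcal D\subset\mathcal B$, so its volume $V$ is at most $30^d$, and its cubes can be listed in time $2^{O(d)}$. Let $n_0=2^{C_1d}$, where $C_1=C_1(\alpha)$ is a large integer.

**Algorithm 4: From a Formula to a Point Set**

**input**: a formula on $N=bd$ variables

1. Draw $n_0$ independent uniform points from $\mathcal D$, generating $d^2$ fractional bits of each coordinate.
2. Evaluate $U$ at each point with error less than $\gamma N/8$.
3. **return** the set $P$ of points whose computed value is at most $5\gamma N/8$.

This takes time $2^{O(d)}$. Define $\beta=c_1\lambda^2$ and
$$F(x)=\frac V{n_0}\sum_{p\in P}K(x-p).$$
Up to a constant multiple, $F(hx)$ is the KDE of $P/h$.

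**Lemma 14.** *Suppose $\beta d$ is sufficiently large. With probability at least $0.99$ the following hold.*

- *If the formula is satisfiable, then $\max F\ge2/3$. If moreover $\alpha=2$, then $P/h$ has $\kappa\le2$.*
- *If the formula is far, then $\max F\le7e^{-\beta d}$.*

*Proof.* Let $S\subseteq\mathcal D$ be the set of points that would pass the test in Step 3. Then
$$\mathcal D\cap\{U\le\gamma N/2\}\subseteq S\subseteq\{U\le3\gamma N/4\}.$$

The intersections of $S$ with balls form a family of VC dimension at most $d+1$. By the uniform sampling bound [12], with probability at least $0.99$ every ball $B$ satisfies
$$\left|\frac{|P\cap B|}{n_0}-\frac{\operatorname{vol}(S\cap B)}V\right|=O\Big(\sqrt{d/n_0}\Big),$$
where the points are taken before truncation. As in [9], we integrate this over the superlevel sets of $K$, which are balls. For all $x$ we obtain
$$\big|F(x)-\Pr[x+Z\in S]\big|\le O\Big(VK(0)\sqrt{d/n_0}\Big)+2^{-\Omega(d^2)}\le e^{-d}.\tag{7}$$
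The second term accounts for truncation, since the kernel is Hölder continuous. The last step holds for large $C_1$, by Lemma 13. On the same event, (7) holds with $\varphi_1$ and $W$ in place of $K$ and $Z$.

By Lemmas 12 and 13, for every $x$,
$$\Pr\big[\,|U(x+Z)-H_2U(x)|\ge\gamma N/4\,\big]\le6e^{-\beta d}.$$
If the formula is far, this gives $\Pr[x+Z\in S]\le6e^{-\beta d}$, and (7) proves the second claim.

If the formula is satisfiable, it gives $\Pr[U(x_0+Z)>\gamma N/2]\le6e^{-\beta d}$. Lemma 13 applied to the norm gives $\Pr[\|Z\|>3\sqrt d]\le6e^{-\beta d}$. Outside these two events, $x_0+Z\in S$. Hence $F(x_0)\ge1-13e^{-\beta d}\ge2/3$.

Finally, by (7) the corresponding sum with kernel $\varphi_1$ is at most $1+e^{-d}\le4/3$ everywhere. For $\alpha=2$ this shows $\kappa\le2$. ∎

*Proof of Theorem 1.* Given a small $\delta$, choose
$$b=\left\lfloor\frac{\log\log(1/\delta)}{4\log A}\right\rfloor.$$
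Then $\Omega^2\le\sqrt{\log(1/\delta)}$, so $\beta=\delta^{o(1)}$ as $\delta\to0$. In particular $\beta\ge2C_1\delta$ for small $\delta$, and so $n_0^\delta\le e^{\beta d/2}$.

Suppose an algorithm has ratio $O(n_0^\delta)$ and running time $d^{O(1)}n_0^{2c\log\log(1/\delta)}$ on inputs of at most $n_0$ points. Run it on $P/h$, stop it at that time bound, and multiply its answer by $h$ to get $x'$. Accept if $F(x')>8e^{-\beta d}$. Reject otherwise, and also if $P$ is empty or no answer is produced.

Condition on the event of Lemma 14. A far formula is rejected whatever the algorithm does. For a satisfiable formula, the promise $\kappa\le2$ holds in the Gaussian case. With probability at least $2/3$ we then get $F(x')\ge\frac23/O(e^{\beta d/2})$, which exceeds $9e^{-\beta d}$ once $\beta d$ is large. Two independent runs therefore distinguish the two kinds of formula.

Since $d=N/b$ and $\log\log(1/\delta)\le8b\log A$, the total time is
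$$N^{O(1)}\big(2^{O(N/b)}+2^{O(cN)}\big).$$
The constants in the exponents of 2 do not depend on $c$ or $\delta$. For sufficiently small $c$ and $\delta$, this contradicts Gap-ETH and proves statement 1.

For statement 2, take $\delta=N^{-1/200}$. Then $A^{2b}\le\log N$, $\log n_0=N^{1-o(1)}$ and $\beta d\to\infty$. For large $N$,
$$(\log n_0)^{0.99}\le\delta\log n_0,\qquad\log\log\log n_0\le2\log\log(1/\delta),$$
so the same argument applies.

At distance $r$, the logistic kernel is $4/(e^r+2+e^{-r})$ and the sigmoid kernel is $2/(e^r+e^{-r})$. Both lie between $e^{-r}$ and $4e^{-r}$. An $R$-approximate mode for either is thus a $4R$-approximate mode for $\alpha=1$, and the argument above tolerates this constant factor. ∎

## A Technical Proofs

Let $h_\nu$, for multi-indices $\nu$, be the orthonormal Hermite polynomials of the standard Gaussian measure.

*Proof of Lemma 5.* We first differentiate $Q_y$. The operator $N_x$ depends on $x$ and $y$ only through $y-x$, so it commutes with $\partial_{x_i}+\partial_{y_i}$. Also $\partial_{y_i}N_x=(N_x+1)\partial_{y_i}$. Therefore
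$$\partial_{x_i}\big(R_D(N_x)g\big)=\big(R_D(N_x)-R_D(N_x+1)\big)\partial_ig=R_{D-1}(N_x)\,\partial_ig.$$
The last step is Pascal's identity for $R_D(k)=\binom{D-k}D$. Thus
$$\nabla Q_y(x)=\big(R_{D-1}(N_x)\nabla g\big)(y),\qquad\nabla^2Q_y(x)=\big(R_{D-2}(N_x)\nabla^2g\big)(y).$$

Expand $\nabla\ell(x+w)=\sum_\nu c_\nu h_\nu(w)$, with $c_\nu\in\mathbb R^d$. Let $a_k=\sum_{|\nu|=k}\|c_\nu\|^2$, so that $\sum_ka_k=\mathbb E\|\nabla\ell(x+W)\|^2$. Mehler's formula gives
$$\nabla g(x+\sqrt\tau\,w)=\sum_\nu\tau^{|\nu|/2}c_\nu h_\nu(w).$$
So the component of degree $k$ of $\nabla g(Y)$ has mean square $\tau^ka_k$. Differentiating, and using $\partial_ih_\nu=\sqrt{\nu_i}\,h_{\nu-e_i}$, shows that the component of degree $k$ of $\nabla^2g(Y)$ has mean squared Frobenius norm $(k+1)\tau^ka_{k+1}$. The components of degree 0 are $\nabla\Phi(x)$ and $\nabla^2\Phi(x)$.

In the variable $w=(y-x)/\sqrt\tau$ we have $N_x=-\Delta_w+w\cdot\nabla_w$, which multiplies the component of degree $k$ by $k$. It may be applied componentwise, because it is symmetric and all derivatives of $g$ have polynomial growth.

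Now $R_m(0)=1$. For $k\ge1$ we have $|R_m(k)|=\binom{k-1}m\le2^k$, and this vanishes when $k\le m$. Since $4\tau=1/4$, orthogonality gives
$$\mathbb E\,[Q_Y-\Phi]_x^2\le\sum_{k\ge D}4^{-k}a_k+\sum_{k\ge D-1}(k+1)4^{-k}a_{k+1}\le(4D+1)4^{-D}\sum_ka_k.$$
Finally, $4D+1\le2^D$ for $D\ge5$. ∎

*Proof of Lemma 6.* Expanding the product of operators gives
$$Q_y(x)=g(y)+\sum_{1\le|\nu|\le2D}\partial^\nu g(y)\,q_\nu(x-y),$$
where the $q_\nu$ are polynomials of degree at most $D$ that do not depend on $g$. Each of the $D$ factors multiplies the number of terms, and the sum of the absolute values of their coefficients, by at most $(dD)^{O(1)}$. So the $q_\nu$ can be computed in time $(dD)^{O(D)}$, and $\sum_\nu[q_\nu]_{x-y}\le(dD)^{O(D)}$ when $\|x-y\|\le\sqrt d$.

The constant $g(y)$ does not affect the seminorm, and we drop it. It remains to estimate each $\partial^\nu g(y)$ with root mean square error $(dD)^{-CD}$, for a large constant $C$. For $\nu\ne0$, Gaussian integration by parts gives
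$$\partial^\nu g(y)=\sqrt{\nu!}\,(1-\tau)^{-|\nu|/2}\;\mathbb E\Big[\big(\ell(y+\sqrt{1-\tau}\,W)-\ell(y)\big)\,h_\nu(W)\Big].$$
By (2), the difference inside the expectation is at most $(13\sqrt d+\|W\|)\|W\|$ in absolute value. Hypercontractivity gives $\mathbb E\,h_\nu(W)^4\le9^{|\nu|}$. By Cauchy–Schwarz, one sample of this estimator therefore has second moment $(dD)^{O(D)}$. The average of $(dD)^{O(D)}$ independent samples has the required accuracy. ∎

*Proof of Lemma 13.* On the ball of radius $\sqrt{2d}$ we have $K\ge K(0)e^{-d/\alpha}$. This ball contains a unit cube, so $K(0)\le e^{d/\alpha}$.

In polar coordinates, $G=\|Z/h\|^\alpha$ has the Gamma distribution with shape and mean $d/\alpha$, and $\|Z\|=\sqrt{2d}\,(\alpha G/d)^{1/\alpha}$. If $\|Z\|$ differs from $\sqrt{2d}$ by at least $t\sqrt d/4$, then $G$ differs from its mean by a relative amount $\Omega_\alpha(t)$. By the Chernoff bound, this has probability at most $2e^{-\Omega_\alpha(t^2d)}$. The case $\alpha=2$ gives the same bound for $\sqrt2\,W$.

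Both vectors are rotationally invariant, so we can couple them to have the same direction. Then $\|Z-\sqrt2\,W\|<t\sqrt d/2$, except with probability $4e^{-\Omega_\alpha(t^2d)}$. By Gaussian concentration, $\psi(\sqrt2\,W)$ differs from its mean by less than $t\sqrt d/2$, except with probability $2e^{-t^2d/16}$. A union bound finishes the proof. ∎
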